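# Limits to root-n estimation of multinomial choice models with latent special covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kashaev (2023) estimates the taste parameters of a multinomial choice model at the rate $\sqrt n$, with bounded covariates and unrestricted random intercepts, when the taste shock is normal. I ask how far normality can be replaced by another known distribution. Covariates are bounded and continuously distributed, and product characteristics are positive. I consider two families that contain the normal at $\alpha=2$: symmetric stable laws of index $\alpha\in(1,2]$, and densities proportional to $\exp(-(1+u^2)^{\alpha/2})$. In both, the parameters are always identified, but a $\sqrt n$-consistent estimator exists if and only if $\alpha$ is a rational number. For binary choice with a stable shock, over a specified nonparametric class of intercept distributions, the minimax rate is $n^{-1/2}\exp\{\Theta(\sqrt{\log n}\,\log\log n)\}$ for almost every $\alpha$. For a dense $G_\delta$ set of $\alpha$, no polynomial rate is attainable over that class.

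## 1. Introduction

This paper studies how precisely taste parameters can be estimated when a latent random coefficient takes the place of a covariate with full support. In Kashaev (2023), the coefficient on a product characteristic is $\beta_0+\beta_1d+\mathbf e$, where $d$ is an observed taste shifter and $\mathbf e$ is a taste shock. His Proposition 4.1 gives a $\sqrt n$-consistent estimator of $\beta=(\beta_0,\beta_1)$ for normal $\mathbf e$, without restricting the distribution of the random intercepts. One might expect any known, smooth distribution of $\mathbf e$ that identifies $\beta$ to work equally well. I show that it need not.

I provide three results, all for bounded, continuously distributed covariates and positive characteristics. The first extends $\sqrt n$-estimation to every shock whose c.d.f. satisfies an analyticity condition and a linear differential equation with polynomial coefficients. The second shows that, in two families through the normal distribution, this extension cannot be improved. A $\sqrt n$-consistent estimator exists exactly when the exponent $\alpha$ indexing the family is rational. This holds for any number of goods, and one of the families has finite moments of all orders. The third result gives minimax rates for binary choice with a stable shock, when the intercept is a bounded random variable plus a difference of i.i.d. shocks with bounded first moment. These rates depend on how well $\alpha$ is approximated by rationals.

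The stable case shows why rationality matters. After a change of variables, the purchase probability solves
$$
\partial_tU=-(-\partial_s^2)^{\alpha/2}U .
$$
For $\alpha=2$ this is the heat equation, a form of the identity behind Kashaev's estimator. For $\alpha<2$ the right side involves covariate values that are never observed. If $\alpha=a/b$ with $a$ even, applying the equation $b$ times gives $(-\partial_t)^bU=(-\partial_s^2)^{a/2}U$, which can be evaluated on any open set. If $\alpha$ is irrational, I show that no linear restriction on a bounded set survives.

The closest result in spirit is Chamberlain (2010), who shows that positive information in a two-period binary panel requires logistic errors. My moment conditions eliminate a mixing distribution, as in Bonhomme (2012). Khan and Tamer (2010) obtain slow rates from large-support conditions, and Escanciano (2020) proves irregularity for c.d.f.s and quantiles of unobserved heterogeneity. Gaillac and Gautier (2021, 2022) use analytic continuation to identify and estimate random coefficient distributions under limited variation. Butucea and Matias (2005) obtain logarithmic rates for a noise scale from a single convolution. I know of no earlier choice model in which the existence of a $\sqrt n$-consistent estimator depends on the rationality of a shape parameter.

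The proofs are also related to work in analysis. Dipierro, Savin, and Valdinoci (2019) and Rüland and Salo (2020) approximate arbitrary functions by solutions of fractional heat equations. They impose the equation only on a bounded region, and their results hold for every fractional order. Here the equation holds globally. Coman and Poletsky (2010) show that the growth of polynomials bounded on a piece of the curve $(e^\zeta,e^{\alpha\zeta})$ depends on Diophantine approximation, with an exceptional set containing a dense $G_\delta$. The same curve appears below, although I do not use their estimates. I do use a product bound that goes back to Hardy and Littlewood (1946).

Section 2 describes the model and Section 3 establishes identification. Section 4 contains the main results, and Section 5 concludes. Proofs are in Appendix A.

## 2. Multinomial Choice

An agent chooses $y\in\{0,1,\dots,J\}$ to maximize utility. The outside option gives utility $0$, and good $j\ge1$ gives
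$$
z_j(\beta_0+\beta_1d+\mathbf e)+\varepsilon_j .
$$
The covariates are $x=(d,z)$. The distribution $F$ of $\varepsilon\in\mathbb R^J$ is unknown. I call $(\beta,F)$ a structure.

**Assumption 1 (Data).**

1. The analyst observes $n$ i.i.d. copies of $(y,x)$, and $x,\mathbf e,\varepsilon$ are mutually independent.
2. $x$ has a bounded density $f_x$ with compact support $X\subset\mathbb R\times(0,\infty)^J$. The density is positive and infinitely differentiable near some closed box $X_0$ with nonempty interior.
3. $\beta\in B$, a compact rectangle in $\mathbb R\times(0,\infty)$ with nonempty interior.

The box $X_0$ may be arbitrarily small, and $X$ may be arbitrarily large. The sign of $\beta_1$ is revealed by the direction in which demand moves with $d$, so I take it to be positive.

**Assumption 2 (Taste shock).** The c.d.f. $G$ of $-\mathbf e$ is known. For some $c>0$ it extends to a bounded holomorphic function on $\Omega_c=\{u\in\mathbb C:|\operatorname{Im}u|<c(1+|\operatorname{Re}u|)\}$.

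Such a $G$ is strictly increasing. Write $g=G'$. The following symmetric families satisfy Assumption 2 (Lemma A.2):
$$
\text{(S)}\quad E\,e^{i\xi\mathbf e}=e^{-|\xi|^\alpha},\ \ 1<\alpha\le2;\qquad\qquad
\text{(H)}\quad g(u)\propto e^{-(1+u^2)^{\alpha/2}},\ \ \alpha>0 .
$$
Both are normal at $\alpha=2$. Family (H) has all moments and gives a hyperbolic distribution at $\alpha=1$. The scale of $\mathbf e$ is a normalization, and $\alpha$ is known throughout.

## 3. Identification

Let $m(z)=\max_j\varepsilon_j/z_j$. The purchase probability is
$$
p_{\beta,F}(x)=\Pr(y\ne0\mid x)=E\,G(\beta_0+\beta_1d+m(z)).\tag{1}
$$

**Proposition 3.1.** *Under Assumptions 1 and 2, $\beta$ is identified. So is the distribution of $m(z)$ for every $(d,z)$ in the interior of $X_0$. In particular, $F$ is identified if $J=1$.*

Thus none of the lower bounds below comes from a failure of identification.

## 4. Estimation of $\beta$

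### 4.1. Holonomic Taste Shock

**Definition 1.** $G$ is *holonomic* if it solves a nonzero homogeneous linear differential equation with polynomial coefficients.

Finite normal mixtures and Student distributions are holonomic and satisfy Assumption 2. The same is true of (S) and (H) for rational $\alpha$ (Lemma A.2).

Let $\mathcal A$ be the real algebra of operators generated by $\partial_u$ and $u\partial_u$. For holonomic $G$, the left ideal $I=\{L\in\mathcal A:LG=0\}$ is nonzero and has finitely many generators $L_1,\dots,L_r$ (Appendix A.2). For $b\in B$, obtain $L_{i,b}$ from $L_i$ by the substitution
$$
\partial_u\mapsto b_1^{-1}\partial_d,\qquad u\partial_u\mapsto(d+b_0/b_1)\partial_d-\sum_jz_j\partial_{z_j}.
$$
Then $L_{i,\beta}\,p_{\beta,F}=0$ for every $F$. For the standard normal, this substitution turns $G''+uG'=0$ into Kashaev's identity.

Choose $\chi_k\in C_c^\infty(\operatorname{int}X_0)$, $k\geq1$, with dense span in $L^2(X_0)$ and $\|\chi_k\|_{C^k}\le2^{-k}$. Let $w_b=(L_{i,b}^*\chi_k)_{i,k}$, where $*$ denotes the formal adjoint. This is a smooth $\ell^2$-valued function of $x$. Using the observations in $X_0$, let $\hat p$ be the least squares regression of $1\{y\neq0\}$ on tensor product polynomials of equal degree in each variable, with $K\asymp n^{1/6}$ terms. Define
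$$
\hat\beta\in\arg\min_{b\in B}\Big\|\int w_b\,\hat p\,dx\Big\|_{\ell^2}.
$$

**Proposition 4.1.** *Suppose Assumptions 1 and 2 hold and $G$ is holonomic. Then $\hat\beta-\beta=O_P(n^{-1/2})$ at every structure, uniformly over $B\times\mathcal F$ for any weakly compact set $\mathcal F$ of distributions. If $\beta$ is interior to $B$, then $\sqrt n(\hat\beta-\beta)$ is asymptotically normal with mean zero.*

No rank condition is assumed. The proof shows that it holds for every $F$.

### 4.2. Irrational Exponent

Let $\mathcal D$ be the set of probability densities on $\mathbb R^J$ with the $L^1$ distance. The space $B\times\mathcal D$ is complete, so a meagre subset (a countable union of nowhere dense sets) has a dense complement.

**Proposition 4.2.** *Suppose Assumption 1 holds, the shock belongs to (S) or (H), and $\alpha$ is irrational. Let $\ell\in\mathbb R^2\setminus\{0\}$. Even if $f_x$ is known:*

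1. *The semiparametric information for $\ell^\top\beta$ is zero whenever $\beta$ is interior and $\varepsilon$ has a positive continuous density.*
2. *For any sequence of estimators $T_n$, the set of structures in $B\times\mathcal D$ at which $T_n-\ell^\top\beta=O_P(n^{-1/2})$ is meagre.*

Part 2 requires neither regularity nor uniformity of the estimator. Both parts allow the analyst to use the identity of the purchased good.

**Corollary 4.3.** *Under Assumption 1, in each of the families (S) and (H), an estimator of $\beta$ that is $\sqrt n$-consistent at every structure exists if and only if $\alpha$ is rational.*

### 4.3. Minimax Rates

Now let $J=1$ and let the shock belong to (S). Fix $M>0$, and let $\mathcal F_M$ be the set of distributions of
$$
\varepsilon=\kappa+\eta-\eta' .
$$
Here $\kappa,\eta,\eta'$ are independent, $|\kappa|\le M$, and $\eta,\eta'$ have a common distribution with $E|\eta|\le M$. The distributions of $\kappa$ and $\eta$ are otherwise unrestricted. For large $M$, this class contains every intercept distribution in Kashaev's simulations. Define
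$$
r_n(\alpha)=\inf\Big\{r:\ \text{some estimator }\tilde\beta\text{ satisfies }\sup_{B\times\mathcal F_M}\Pr(|\tilde\beta-\beta|>r)\le\tfrac14\Big\}.
$$
Consider the condition
$$
\operatorname{dist}(m\alpha,\mathbb Z)\ge C^{-m}\quad\text{for some }C>1\text{ and all integers }m\ge1.\tag{D}
$$
It holds for almost every $\alpha$ by the Borel–Cantelli lemma, and for every irrational algebraic $\alpha$ by Liouville's theorem.

**Proposition 4.4.** *Suppose Assumption 1 holds, $J=1$, and the shock belongs to (S).*

1. *If $\alpha$ is rational, then $r_n(\alpha)\asymp n^{-1/2}$.*
2. *If $\alpha$ satisfies (D), there are $c,C>0$ such that, for large $n$,*
$$
n^{-1/2}e^{c\sqrt{\log n}\,\log\log n}\le r_n(\alpha)\le n^{-1/2}e^{C\sqrt{\log n}\,\log\log n}.
$$
3. *For all $\alpha$ in a dense $G_\delta$ subset of $(1,2)$, $\limsup_n n^\gamma r_n(\alpha)=\infty$ for every $\gamma>0$.*

For example, $\alpha=3/2$ gives the parametric rate. At $\alpha=\sqrt2$ the loss exceeds every power of $\log n$ but is smaller than every power of $n$. The lower bounds carry over to any larger class of intercept distributions. The upper bound in part 2 uses the form of $\mathcal F_M$.

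## 5. Conclusion

With a latent special covariate, $\sqrt n$-estimation extends well beyond the normal taste shock. It does not follow from identification, analyticity, and light tails, even for shocks arbitrarily close to normal. In the two families studied here, it is possible exactly at rational exponents. I do not claim that holonomicity is necessary outside these families. In particular, the logistic and Gumbel taste shocks are not settled here.

## Appendix A. Proofs

Positive constants $c,C$ may change from line to line and never depend on $n$ or $N$. I use two standard facts.

First, the two-constants theorem says that if a holomorphic function is bounded by $M_1$ on a domain, and by $M_0\le M_1$ on a boundary set of harmonic measure $\omega$ at $\zeta$, then its modulus at $\zeta$ is at most $M_0^\omega M_1^{1-\omega}$.

Second, let $P,P'$ be the choice probabilities of two structures, with all $J+1$ probabilities of the first bounded away from zero on $X$. Pinsker's inequality and the $\chi^2$ bound on Kullback–Leibler divergence show that the total variation distance between the samples satisfies
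$$
\mathrm{TV}^2\le Cn\|P-P'\|_{L^2(X)}^2.\tag{2}
$$

I begin with four lemmas.

**Lemma A.1.** *Let $h$ be bounded and holomorphic on $\Omega_c$, and let $m$ be a real random variable. Then $(u,t)\mapsto Eh(u+tm)$ is holomorphic and bounded by $\sup|h|$ on a complex neighborhood of any compact subset of $\mathbb R\times(0,\infty)$. The neighborhood does not depend on the law of $m$. Also, $Eh(u+tm)\to h(u)$ as $t\downarrow0$.*

*Proof.* On a compact set, $1+|m|\le C(1+|u+tm|)$. Hence small complex changes in $(u,t)$ keep $u+tm$ in $\Omega_c$ for all real $m$. Both claims follow by dominated convergence. ∎

**Lemma A.2.** *Families (S) and (H) satisfy Assumption 2 and are holonomic for rational $\alpha$.*

*Proof.* In (S),
$$
G(u)=\frac12+\frac1\pi\int_0^\infty\frac{\sin\xi u}{\xi}e^{-\xi^\alpha}d\xi
$$
is entire. For $u>0$, integration by parts gives
$$
G(u)=\frac12+\frac1{\pi u^\alpha}\int_0^\infty\operatorname{Si}(r^{1/\alpha})e^{-r/u^\alpha}dr,
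$$
where the sine integral $\operatorname{Si}$ is bounded. So $G$ is bounded on $|\arg u|\le\pi/(4\alpha)$, and by symmetry on the opposite sector. For small $c$, the rest of $\Omega_c$ is a bounded set.

If $\alpha=a/b$ with $a$ even, then $U=G(st^{-1/\alpha})$ satisfies $(-\partial_t)^bU=(-\partial_s^2)^{a/2}U$. At $t=1$ this reads
$$
\prod_{j=0}^{b-1}(j+\alpha^{-1}u\partial_u)\,G=(-1)^{a/2}G^{(a)}.
$$

In (H), for small $c$ the argument of $1+u^2$ is uniformly small on $\Omega_c$, and $|1+u^2|\asymp1+|u|^2$ there. Hence $|g(u)|\le Ce^{-c'|u|^\alpha}$, and $G$ is bounded. Let $r=(1+u^2)^{\alpha/2}$. If $\alpha$ is rational, some power $r^k$ is a polynomial. Since $r'=\alpha ur/(1+u^2)$, the span of $g,rg,\dots,r^{k-1}g$ over the rational functions is closed under differentiation. So $g,g',\dots,g^{(k)}$ are linearly dependent over that field. ∎

**Lemma A.3.** *Let $\Xi$ be holomorphic on $\{|\sigma|<c\}\times\mathbb C$, and let $\gamma$ be real and irrational. If $\Xi(\sigma,\sigma^\gamma)=0$ for $0<\sigma<c$, then $\Xi\equiv0$.*

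*Proof.* By the identity theorem, $\Xi(e^\zeta,e^{\gamma\zeta})=0$ on $\operatorname{Re}\zeta<\log c$. Replacing $\zeta$ by $\zeta+2\pi ik$ shows that the entire function $\Xi(e^\zeta,\cdot)$ has infinitely many zeros on a circle. ∎

**Lemma A.4 (Hardy and Littlewood).** *Under (D), for $q=e^{2\pi i\alpha}$ or $q=e^{\pi i\alpha}$, $\prod_{m=1}^N|1-q^m|\ge C^{-N}$ for all $N$.*

*Proof.* In both cases $|1-q^m|\ge C^{-m}$. As formal power series,
$$
\sum_{N\ge0}\frac{w^N}{\prod_{m=1}^N(1-q^m)}=\exp\sum_{m\ge1}\frac{w^m}{m(1-q^m)},
$$
because both sides have constant term $1$ and solve $(1-w)A(w)=A(qw)$. The coefficients on the right are dominated by those of $\exp\sum_m(Cw)^m/m=(1-Cw)^{-1}$. ∎

### A.1. Proof of Proposition 3.1

Fix $z$ as in the statement. By (1) and Lemma A.1,
$$
p(d,z/t)=EG(\beta_0+\beta_1d+tm(z))
$$
is real analytic on $\mathbb R\times(0,\infty)$. It is known on an open set, and hence everywhere. Letting $t\downarrow0$ gives $G(\beta_0+\beta_1d)$, and thus $\beta$.

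The distribution of $\mathbf e+tm(z)$ is then known for every $t>0$. Evaluating its characteristic function at a fixed $\xi\ne0$ with $Ee^{i\xi\mathbf e}\ne0$ gives $Ee^{it\xi m(z)}$ for all $t>0$. ∎

### A.2. Proof of Proposition 4.1

*Step 1: the moment conditions.* The algebra $\mathcal A$ is spanned by $u^j\partial_u^l$ with $j\le l$. Differentiating the equation for $G$ enough times gives a nonzero element of $I$. The graded algebra of $\mathcal A$ with respect to order is a polynomial ring in two variables. By Hilbert's basis theorem, $I$ is finitely generated.

For any $m$ homogeneous of degree $-1$ in $z$ and any smooth $h$,
$$
L_{i,b}\big[h(b_0+b_1d+m(z))\big]=(L_ih)(b_0+b_1d+m(z)),
$$
as one checks on the two generators of $\mathcal A$. Put $G_b(u)=G(\beta_0+\beta_1(u-b_0)/b_1)$ and $h_{i,b}(s)=(L_iG_b)(b_0+b_1s)$. Then
$$
(L_{i,b}\,p)(d,z/t)=E\,h_{i,b}(d+tm(z)/\beta_1).\tag{3}
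$$
The function $h_{i,b}$ is a finite combination, with coefficients smooth in $b$, of the functions $s^j\partial_s^lG(\beta_0+\beta_1s)$, $j\le l$. By Cauchy's estimates these are bounded and holomorphic on some $\Omega_c$. This also justifies differentiation under the expectation.

Let $\mu(b)=\int w_bp\,dx$. The operators differentiate only in $d$ and along rays in $z$, so integration by parts in polar coordinates gives $\mu(b)=(\int\chi_kL_{i,b}p)_{i,k}$. In particular, $\mu(\beta)=0$.

*Step 2: $\beta$ is the only zero of $\mu$.* If $\mu(b)=0$, then (3) vanishes on an open set. By Lemma A.1 it vanishes for all $d$ and $t>0$, and letting $t\downarrow0$ gives $h_{i,b}=0$. So $I$ annihilates $G_b=G\circ T$, where $T$ is an increasing affine map.

Conjugation by the substitution $h\mapsto h\circ T$ preserves $\mathcal A$, and it therefore maps $I$ into itself. By induction, $I$ annihilates $G\circ T^k$ for all $k\ge0$. Real analytic solutions of a nonzero linear differential equation form a finite-dimensional space, so these functions are linearly dependent.

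If $b\ne\beta$, choose $u$ with $Tu\ne u$. The sequence $G(T^ku)$, $k\in\mathbb Z$, is bounded, strictly monotone, and solves a linear recurrence with constant coefficients. Bounded two-sided solutions of such a recurrence are trigonometric sums. They are almost periodic and cannot be strictly monotone. Hence $b=\beta$.

*Step 3: $\Gamma=\partial_b\mu(\beta)$ is injective.* Suppose $\Gamma a=0$ with $a\neq0$. Apply the same continuation argument to the derivative of (3) in direction $a$. It shows that $I$ annihilates $VG$, where
$$
V=\big(a_0+a_1(u-\beta_0)/\beta_1\big)\partial_u\in\mathcal A .
$$
So $IV\subset I$, and the functions $V^kG$ are linearly dependent. Along a nonconstant integral curve $u(s)$ of $V$, $s\in\mathbb R$, the function $G(u(s))$ is bounded, strictly monotone, and solves a linear differential equation with constant coefficients. This is impossible for the same reason as in Step 2.

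The function $\mu$ and its derivatives in $b$ are jointly continuous in $(b,\beta,F)$. Steps 2 and 3 and compactness give
$$
\|\mu(b)\|\ge c|b-\beta|\quad\text{on }B\times B\times\mathcal F.\tag{4}
$$

*Step 4: the first stage.* This is the usual series argument (Newey, 1997). Let $Y=1\{y\neq0\}$. Let $\psi$ be a basis of the polynomial space, set to zero outside $X_0$, with $E\psi\psi^\top$ equal to the identity. Comparison with Legendre polynomials gives $\sup|\psi|\le CK$.

Let $\theta=E\psi Y$, $R=Y-\psi^\top\theta$, and $\bar s=n^{-1}\sum_i\psi(x_i)R_i$. Then $E|\bar s|^2\le CK^2/n$, and the sample Gram matrix is within $O_P(K^{3/2}n^{-1/2})$ of the identity. Uniformly over all structures,
$$
\hat\theta-\theta=\bar s+O_P(K^{5/2}/n),\qquad \bar s=O_P(Kn^{-1/2}).\tag{5}
$$

For a smooth $\ell^2$-valued $w$ supported in $X_0$, put $v=w/f_x$ on $X_0$ and $v=0$ elsewhere. Let $\Pi$ denote projection on $\psi$. By Jackson's theorem, $\sup\|v-\Pi v\|$ decreases faster than every power of $K$. Hence, uniformly,
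$$
\int w(\hat p-p)\,dx=\frac1n\sum_i(\Pi v)(x_i)R_i+o_P(n^{-1/2})=O_P(n^{-1/2}).
$$
At a fixed structure, $\Pi p\to p$ in $L^2(X_0)$. So the sum can be replaced by $n^{-1}\sum_iv(x_i)(Y_i-p(x_i))$.

*Step 5: conclusion.* Let $\hat\mu(b)=\int w_b\hat p\,dx$. Since $w_b$ is a finite combination of fixed functions with smooth coefficients, Step 4 applies uniformly in $b$ to $\hat\mu-\mu$ and its derivatives. By (4),
$$
c|\hat\beta-\beta|\le2\sup_b\|\hat\mu(b)-\mu(b)\|=O_P(n^{-1/2}).
$$
For interior $\beta$, the first-order condition gives $\hat\beta-\beta=-(\Gamma^*\Gamma)^{-1}\Gamma^*\hat\mu(\beta)+o_P(n^{-1/2})$. The central limit theorem completes the proof. ∎

### A.3. Proof of Proposition 4.2 and Corollary 4.3

*Step 1: uniqueness.* Let $T$ be a Schwartz distribution in $(u,t)$ with compact support in $\mathbb R\times(0,\infty)$. I claim that
$$
\langle T,g(ts-u)\rangle=0\ \text{ for all }s\ne0\quad\Longrightarrow\quad T=0.\tag{6}
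$$

In (S), let $\Xi(\xi,\tau)=\langle T,t^{-1}\exp(-i\xi u/t-\tau t^{-\alpha})\rangle$, an entire function. The pairing in (6) is the inverse Fourier transform of the continuous integrable function $\Xi(\xi,|\xi|^\alpha)$. So $\Xi\equiv0$ by Lemma A.3. But $\Xi$ is the Fourier–Laplace transform of $t^{-1}T$ in the coordinates $(u/t,t^{-\alpha})$. Hence $T=0$.

In (H), let $\varrho_\sigma=(\sigma^2+(t-\sigma u)^2)^{\alpha/2}$ and $\Xi(\sigma,\tau)=\langle T,e^{-\tau\varrho_\sigma}\rangle$. This is holomorphic for small $|\sigma|$ and all $\tau$. Taking $s=1/\sigma$ gives $\Xi(\sigma,\sigma^{-\alpha})=0$, so again $\Xi\equiv0$.

Fix a small real $\sigma$. By Fourier inversion in $\tau$, $T$ annihilates every smooth function of $\varrho_\sigma$. These include $e^{i\xi(t-\sigma u)}$, because $t-\sigma u>0$ near the support of $T$. The Fourier transform of $T$ therefore vanishes on an open cone. Since it is entire, $T=0$.

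*Step 2: perturbations of $F$.* Let $\mathcal S(u)=\max(0,u_1,\dots,u_J)$ and $\mathbf v=\beta_0+\beta_1d+\mathbf e$. If $\varepsilon$ has density $f$, the vector of probabilities of the inside goods is
$$
P_{\beta,f}(x)=\iint\nabla\mathcal S(vz+\epsilon)\,g(v-\beta_0-\beta_1d)\,f(\epsilon)\,d\epsilon\,dv .
$$
For $H\in C_c^\infty(\mathbb R^J)$, define
$$
f_H(\epsilon)=-\partial_{\epsilon_1}\cdots\partial_{\epsilon_J}\Big[\sum_j(\partial_jH)(-\epsilon)\Big].
$$
This function is smooth, has compact support, and integrates to zero.

Since $\sum_j\partial_j\mathcal S(u)=1-1\{u\le0\}$ almost everywhere, the functions $\int\mathcal S(u+\epsilon)f_H(\epsilon)d\epsilon$ and $H(u)$ have the same derivative in direction $(1,\dots,1)$. Both vanish far enough in the opposite direction, so they are equal. Thus $P_{\beta,f_H}=E\nabla H(\mathbf vz)$. Let $\mathcal V$ be the closure of the space of these functions in $L^2(X;\mathbb R^J)$.

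*Step 3: $\mathcal V$ contains $P_{b,f}$ for every $b$.* Let $W$ be orthogonal to $\mathcal V$, extend it by zero, and put $T=\operatorname{div}_zW$. Use the coordinates $u=\beta_0+\beta_1d$, $t=1/|z|$, and $\lambda=z/|z|$.

Take $h\in C_c^\infty(\mathbb R\setminus\{0\})$ and a test function $\psi$ on the positive part of the unit sphere. Set $H(s\lambda)=s\,h(s)\psi(\lambda)$ for $\lambda$ in that part and $s\ne0$, and set $H=0$ elsewhere. Then
$$
E\nabla H(\mathbf vz)=\nabla_zE\big[H(\mathbf vz)/\mathbf v\big],\qquad E\big[H(\mathbf vz)/\mathbf v\big]=\psi(\lambda)\int h(s)g(ts-u)\,ds .
$$
So $T$, tested against $\psi$ in the variable $\lambda$, satisfies the hypothesis of (6). As $\psi$ is arbitrary, $T=0$.

By mollification, $W$ is then orthogonal to the $z$-gradient of every locally Lipschitz function of $x$. Apply this to $v^{-1}\mathcal S(vz+\epsilon)g(v-b_0-b_1d)$ for $v\neq0$, and integrate the resulting identity against $f(\epsilon)\,d\epsilon\,dv$. This gives $W\perp P_{b,f}$, as claimed.

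*Step 4: zero information.* Let $\beta$ be interior and $f$ positive and continuous. All choice probabilities are then bounded away from zero on $X$. They have bounded first and second derivatives in $\beta$, since $g'$ and $g''$ are integrable by Cauchy's estimates.

By Step 3, the derivative $\partial_aP_{\beta,f}$ in any direction $a$ belongs to $\mathcal V$. Given $\delta>0$, choose $H$ with $\|\partial_aP_{\beta,f}+P_{\beta,f_H}\|\le\delta$. For small $\theta$, $(\beta+\theta a,f+\theta f_H)$ is a structure, and
$$
\|P_{\beta+\theta a,f+\theta f_H}-P_{\beta,f}\|_{L^2(X)}\le\delta|\theta|+O(\theta^2).\tag{7}
$$
This submodel has Fisher information at most $C\delta^2$, with $C$ independent of $H$. Part 1 follows.

*Step 5: category.* For an integer $k\geq1$, let $E_k$ be the set of structures in $B\times\mathcal D$ with
$$
\Pr\big(\sqrt n|T_n-\ell^\top\beta|>k\big)\le1/4\quad\text{for all }n.
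$$
Each of these probabilities is lower semicontinuous in the structure, so $E_k$ is closed. Every structure at which $T_n$ is $\sqrt n$-consistent lies in some $E_k$.

If $E_k$ had nonempty interior, that interior would contain a structure as in Step 4. Choose $a$ with $\ell^\top a=3k$, take $\delta$ small, and set $\theta=n^{-1/2}$. For large $n$, both structures in (7) lie in $E_k$, and (2) gives $\mathrm{TV}<1/2$. But they assign probability at least $3/4$ to disjoint events, a contradiction. This proves part 2.

Corollary 4.3 follows from Lemma A.2, Proposition 4.1, part 2, and Baire's theorem. ∎

### A.4. Proof of Proposition 4.4: Lower Bounds

Write $\hat F$ for the characteristic function of $F$, and let $U_F(s,t)=\Pr(s+t^{1/\alpha}\mathbf e+\varepsilon>0)$. Then $p_{\beta,F}=U_F(s,t)$ at $s=z(\beta_0+\beta_1d)$ and $t=z^\alpha$, and
$$
\partial_sU_F(s,t)=\frac1{2\pi}\int e^{i\xi s-t|\xi|^\alpha}\hat F(\xi)\,d\xi.\tag{8}
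$$
For symmetric $F$,
$$
U_F(s,t)=\frac12+\frac1\pi\int_0^\infty\frac{\sin\xi s}{\xi}e^{-t\xi^\alpha}\hat F(\xi)\,d\xi .
$$

*Step 1: two structures.* Convolve the densities proportional to $(\sin u/u)^4$ and $(1+u^2)^{-2}$. Rescale the result to a density $f_0$ with $\int|u|f_0\le M/2$. Then $f_0(u)\asymp(1+u^2)^{-2}$. Its characteristic function $\varphi$ is supported on some $[-A,A]$. On some $[0,\xi_0]$, $\varphi$ is at least $1/2$ and equals a polynomial times an exponential.

Let $\mathcal K$ be the set of real $k\in C_c^\infty(0,\xi_0)$ with $\|k\|_{C^4}\le c_0$, extended evenly. The function $\sqrt{\varphi^2+k}-\varphi$ on $[-\xi_0,\xi_0]$, extended by zero, is smooth, vanishes at zero, and has $C^4$ norm $O(c_0)$. Its inverse Fourier transform has integral zero and, for small $c_0$, is bounded in absolute value by $f_0$. Adding it to $f_0$ gives an admissible density for $\eta$. Hence $\varphi^2+k$ is the characteristic function of an element of $\mathcal F_M$.

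Fix an interior $\beta$, and let $\hat F_0=\varphi^2$. The first structure has parameter $\beta$ and characteristic function $\varphi^2+k$. The second divides both $\beta$ and $\varepsilon\sim F_0$ by $(1+\delta)^{1/\alpha}$, for small $\delta>0$. Its purchase probability is $U_{F_0}(s,(1+\delta)t)$, which is bounded away from $0$ and $1$ on $X$.

Let $D(\delta)$ be the infimum over $k\in\mathcal K$ of the $L^2(X)$ distance between the two purchase probabilities. If $nD(\delta)^2$ is small, (2) gives $\mathrm{TV}<1/2$ for some $k$. Therefore
$$
nD(\delta)^2<c\quad\Longrightarrow\quad r_n(\alpha)\ge c\delta.\tag{9}
$$
Taking $k=0$ gives $D(\delta)\le C\delta$, and hence the lower bound in part 1.

*Step 2: duality.* For real $W$ with $\|W\|_{L^2(X)}\le1$, define the entire functions
$$
\Xi(\xi,\tau)=\frac1\pi\int_XW\,\frac{\sin\xi s}{\xi}\,e^{-t\tau}dx,\qquad\phi(\zeta)=\Xi(e^\zeta,e^{\alpha\zeta}),\qquad\Psi(w)=\int_0^A\Xi(\xi,w\xi^\alpha)\varphi(\xi)^2d\xi .
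$$
Let $[\phi]=\sup_{k\in\mathcal K}\int_0^{\xi_0}\phi(\log\xi)k(\xi)\,d\xi\ge0$. The dual formula for the distance to a convex set gives
$$
D(\delta)=\sup_W\big\{\Psi(1+\delta)-\Psi(1)-[\phi]\big\}.\tag{10}
$$
Uniformly in $W$ and $\alpha\in(1,2]$,
$$
|\phi(\zeta)|\le C\exp\big(Ce^{2\max(\operatorname{Re}\zeta,0)}\big),\qquad|\Psi(w)|\le Ce^{C|w|}.\tag{11}
$$

Put $q=e^{2\pi i\alpha}$. For integer $m$,
$$
\Psi(q^m)=\int_{-\infty}^{\log A}\phi(\zeta+2\pi im)\,\varphi(e^\zeta)^2e^\zeta\,d\zeta .
$$
The restriction of the weight $\varphi(e^\zeta)^2e^\zeta$ to $\zeta\le\log\xi_0$ extends to an entire $2\pi i$-periodic function that is $O(e^{\operatorname{Re}\zeta})$ on the left. By Cauchy's theorem, this part of $\Psi(q^m)-\Psi(q^l)$ is an integral over a vertical segment. So, for $l<m$,
$$
|\Psi(q^m)-\Psi(q^l)|\le C(m-l)\sup_{\mathcal R(l,m)}|\phi|,\qquad\mathcal R(l,m)=[\log\xi_0,\log A]+2\pi i\,[l,m].\tag{12}
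$$

*Step 3: condition (D).* I claim that, for large $N$,
$$
\sup_{[1,3/2]}|\Psi'|\le N^{-cN}+Ce^{7N^2}[\phi].\tag{13}
$$
By (11), I may assume $[\phi]\le e^{-7N^2}$. The function $\Xi(\xi,\xi^\alpha)$ is uniformly Lipschitz on $[0,\xi_0]$. A bump of unit mass and width $h$ has $C^4$ norm $O(h^{-5})$. Testing against such bumps gives $|\phi|\le C(h+h^{-5}[\phi])$ on the ray $(-\infty,\log\xi_0]$. With $h=e^{-7N^2/6}$, this yields $|\phi|\le e^{-N^2}$ on the ray.

Let $R=\frac12\log N$. On the quadrant $\{\operatorname{Re}\zeta<R,\ \operatorname{Im}\zeta>0\}$, (11) gives $|\phi|\le e^{CN}$. The harmonic measure of the ray in this quadrant is
$$
\pi^{-1}\arg\big[(R-\log\xi_0)^2-(\zeta-R)^2\big].
$$
On $\mathcal R(N,2N)$ this is at least $c(\log N)/N$. The two-constants theorem and (12) give
$$
|\Psi(q^m)-\Psi(q^N)|\le N^{-cN},\qquad N\le m<2N .
$$

Interpolate $\Psi-\Psi(q^N)$ at these $N$ points. The denominator of each Lagrange basis polynomial is, in modulus, a product of two products of the kind in Lemma A.4. So the basis polynomials are at most $C^N$ on $|w|\le2$. By (11) and Hermite's remainder formula on the circle $|w|=N$, the interpolation error on $|w|\le 2$ is at most $(C/N)^N$. Hence $|\Psi-\Psi(q^N)|\le N^{-cN}$ on $|w|\le2$, and Cauchy's estimate gives (13).

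By (10) and (13), $D(\delta)\le\delta N^{-cN}$ whenever $C\delta e^{7N^2}\le1$. Take $N=\lfloor\sqrt{\log n}/4\rfloor$ and $\delta=n^{-1/2}N^{cN/2}$. Then $\delta e^{7N^2}\to0$ and $nD(\delta)^2\to0$. The lower bound in part 2 follows from (9).

*Step 4: exponents close to a rational.* Fix $a/b\in(1,2)$ and an integer $L\ge2$. Let $\alpha=a/b+h$ with $h\downarrow0$. Constants may now depend on $a,b,L$, but not on $h$ or $W$. Put $\mathcal R=\mathcal R(0,bL)$. I first show that
$$
\sup_{\mathcal R}|\phi|\le C\big(h^{-1}[\phi]+h^L\big).\tag{14}
$$

Fix a nonzero smooth $\chi\ge0$ supported in a compact interval $I_0\subset(-\infty,\log\xi_0)$. Let $\phi_j$ be the Taylor polynomial of $\phi$ at zero of degree $j$, and let $\|\phi_j\|^2=\int\chi\phi_j^2$. Expand $\phi_j$ in Legendre polynomials on an interval where $\chi$ is bounded below. This shows that $\sup_{\mathcal R}|\phi_j|$ and $\|\phi_j\|_{C^4(I_0)}$ are at most $C^{j+1}\|\phi_j\|$.

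If $\phi_j\neq0$, the function $k(e^\zeta)=cC^{-j}e^{-\zeta}\chi(\zeta)\phi_j(\zeta)/\|\phi_j\|$ therefore belongs to $\mathcal K$. Testing against it gives
$$
\|\phi_j\|\le C^{j+1}[\phi]+C\sup_{I_0}|\phi-\phi_j| .
$$
By (11), $\sup_{\mathcal R\cup I_0}|\phi-\phi_j|\le C_\varrho\varrho^{-j}$ for every $\varrho>1$. Thus
$$
\sup_{\mathcal R}|\phi|\le C_1^{j+1}\big([\phi]+C_\varrho\varrho^{-j}\big),
$$
with $C_1>1$ independent of $\varrho$. Taking $j=\lfloor\log(1/h)/\log C_1\rfloor$ and $\varrho=C_1^{L+1}$ proves (14).

Now interpolate $\Psi-\Psi(1)$ at the points $q^{bl}=e^{2\pi iblh}$, $0\le l<L$. Their mutual distances are of order $h$. Evaluate at $1+\delta$ with $\delta=h^3$. The basis polynomials with $l\ge1$ are $O(\delta/h)$ there, and the remainder is $O(h^L)$. By (12) and (14),
$$
|\Psi(1+\delta)-\Psi(1)|\le Ch[\phi]+Ch^L .
$$
So (10) gives $D(h^3)\le Ch^L$ for small $h$.

For an integer $i\geq1$, let $O_i$ be the set of $\alpha\in(1,2)$ with the following property: for some $n\ge i$, two structures in $B\times\mathcal F_M$ have $|\beta-\beta'|>2n^{-1/i}$ and $\mathrm{TV}<1/2$. This set is open, because the law of the sample is continuous in $\alpha$. Taking $L=4i$ and $n=\lfloor h^{-L}\rfloor$ shows that it contains $a/b+h$ for all small $h>0$. So it is dense. On $\bigcap_iO_i$, for every $i$, we have $r_n(\alpha)\ge n^{-1/i}$ for some $n\ge i$. This proves part 3. ∎

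### A.5. Proof of Proposition 4.4: Upper Bounds

The class $\mathcal F_M$ is weakly compact, so Proposition 4.1 gives the upper bound in part 1. For part 2, I construct a differential equation that holds up to a very small error.

**Lemma A.5.** *Assume (D), let $\rho=\alpha/2$, and fix $\xi_1>0$. For large $N$ there is a real polynomial $P(\omega,\tau)$ of degree at most $CN$, with coefficients bounded by $C^N$, such that*
$$
|P(\omega,\omega^\rho)|\le C^Ne^{-2N^2}(1+\omega)^{11N}\ \text{ for all }\omega>0,\qquad|P_\tau(\xi_1^2,\xi_1^\alpha)|\ge C^{-N}.
$$

*Proof.* By rescaling both variables, I may take $\xi_1=1$. Let $q=e^{2\pi i\rho}$ and
$$
Z(w)=(w-1)\prod_{0<|m|\le N}(w-q^m)^2=\sum_{k=0}^{4N+1}a_kw^k .
$$
The $a_k$ are real and $\sum|a_k|\le2^{4N+1}$. With $y_{jk}=j+k\rho-7N$, define
$$
P(\omega,\tau)=\sum_ka_k\tau^k\sum_{j\in\mathbb Z:\,|y_{jk}|\le2N}e^{-y_{jk}^2}\,\omega^j .
$$
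Every $j$ that appears lies in $[0,9N]$. Poisson summation gives
$$
\sum_{j\in\mathbb Z}e^{-y_{jk}^2+\zeta y_{jk}}=\sqrt\pi\sum_{m\in\mathbb Z}e^{(\zeta-2\pi im)^2/4}q^{mk}.\tag{15}
$$

Let $\omega=e^\zeta$. If $|\zeta|\le N$, the terms with $|y_{jk}|>2N$ on the left sum to $O(e^{-2N^2})$. Multiply (15) by $a_k$ and sum over $k$. The terms with $|m|\le N$ on the right vanish because $Z(q^m)=0$, and the others total at most $C^Ne^{-9N^2}$. Hence $|P(\omega,\omega^\rho)|\le C^Ne^{-2N^2}\omega^{7N}$.

All powers of $\omega$ in $P(\omega,\omega^\rho)$ lie in $[5N,9N]$. For $\zeta<-N$ this gives the bound $C^Ne^{-5N^2}$. For $\zeta>N$ it gives $C^N\omega^{9N}\le C^Ne^{-2N^2}\omega^{11N}$.

Finally, set $\zeta=0$ in (15), multiply by $ka_k$, and sum. Since $Z'(q^m)=0$ for $0<|m|\le N$,
$$
P_\tau(1,1)=\sqrt\pi\,Z'(1)+O(e^{-N^2}).
$$
By Lemma A.4, $Z'(1)=\prod_{m=1}^N|1-q^m|^4\ge C^{-N}$. ∎

*Step 1: expansion.* Take two structures in $B\times\mathcal F_M$, and let $\Delta=\|p_{\beta,F}-p_{\beta',F'}\|_{L^2(X_0)}$. Use the coordinates $s=z(\beta_0'+\beta_1'd)$ and $t=z^\alpha$. Put
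$$
\lambda=\beta_1'/\beta_1,\qquad a_1=\lambda\beta_0-\beta_0',\qquad a_2=\lambda^\alpha-1,\qquad\delta=|a_1|+|a_2|\asymp|\beta-\beta'| .
$$
Let $\tilde F$ be the law of $\lambda\varepsilon$, where $\varepsilon=\kappa+\eta-\eta'\sim F$, and let $U=U_{\tilde F}$. Multiplying utility by $\lambda$ shows that $p_{\beta,F}=U(s+a_1t^{1/\alpha},(1+a_2)t)$.

Fix a compact rectangle $\mathcal R\subset\mathbb R\times(0,\infty)$ that contains all possible images of $X_0$ and all possible points $(-\lambda\kappa,1)$. Each image of $X_0$ contains a square $\mathcal Q$ of a fixed small side. By Lemma A.1, for small $\delta$ and uniformly on a fixed complex neighborhood of $\mathcal R$,
$$
p_{\beta,F}-p_{\beta',F'}=U-U_{F'}+S+O(\delta^2),\tag{16}
$$
where $S=a_1S_1+a_2S_2$, $S_1=t^{1/\alpha}\partial_sU$, and $S_2=t\,\partial_tU$.

Define
$$
\nu(\xi)=Ee^{i\xi\lambda\varepsilon}\,Ee^{-i\xi\lambda\kappa}=|Ee^{i\xi\lambda\kappa}|^2\,|Ee^{i\xi\lambda\eta}|^2\ge0 .
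$$
The moment bounds give a $\xi_1>0$, common to all structures, such that $\nu\ge1/2$ on $[0,2\xi_1]$. Take $P$ from Lemma A.5 and set
$$
Q_1=-\partial_s^2\,(P^2)(-\partial_s^2,-\partial_t),\qquad Q_2=\partial_s\,(PP_\tau)(-\partial_s^2,-\partial_t).
$$
Call a quantity *negligible* if it is at most $N^{CN}e^{-2N^2}$. On $\mathcal R$, $\int(1+\xi^2)^{CN}e^{-t|\xi|^\alpha}d\xi\le N^{C'N}$. So (8) and Lemma A.5 show that $Q_iU$ and $Q_iU_{F'}$ are negligible there.

*Step 2: the operators detect $S$.* Let $\Lambda_i(V)=E(Q_iV)(-\lambda\kappa,1)$ and $\gamma=|\xi|^\alpha$. For any polynomial $Q$,
$$
Q(-\partial_s^2,-\partial_t)\big[te^{i\xi s-t\gamma}\big]=(tQ-Q_\tau)(\xi^2,\gamma)\,e^{i\xi s-t\gamma}.
$$
Terms containing the factor $P(\xi^2,\gamma)$ integrate to negligible quantities. Hence $\Lambda_1(S_2)$ is negligible and, up to a negligible error,
$$
\Lambda_2(S_2)=\frac1{2\pi}\int\gamma\,P_\tau(\xi^2,\gamma)^2e^{-\gamma}\nu(\xi)\,d\xi .
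$$

Next, $t^{1/\alpha}=c_\alpha\int_0^\infty(1-e^{-rt})r^{-1-1/\alpha}dr$ with $c_\alpha>0$. Therefore
$$
Q(-\partial_s^2,-\partial_t)\big[t^{1/\alpha}e^{i\xi s-t\gamma}\big]=\Big\{t^{1/\alpha}Q(\xi^2,\gamma)-c_\alpha\int_0^\infty\frac{Q(\xi^2,\gamma+r)-Q(\xi^2,\gamma)}{r^{1+1/\alpha}}e^{-rt}dr\Big\}e^{i\xi s-t\gamma}.
$$
Take $Q=P^2$ and again drop the terms containing $P(\xi^2,\gamma)$. Up to a negligible error,
$$
\Lambda_1(S_1)=-\frac{c_\alpha}{2\pi}\int\!\!\int_0^\infty\xi^2\,\frac{[P(\xi^2,\gamma+r)-P(\xi^2,\gamma)]^2}{r^{1+1/\alpha}}\,e^{-\gamma-r}\nu(\xi)\,dr\,d\xi .
$$

The integrands in the formulas for $\Lambda_2(S_2)$ and $\Lambda_1(S_1)$ are nonnegative. The second derivatives of $P$ are at most $C^N$ on bounded sets. So $P_\tau$ keeps its sign and at least half its size within a distance $C^{-N}$ of $(\xi_1^2,\xi_1^\alpha)$. Restricting both integrals to this neighborhood gives $|\Lambda_i(S_i)|\ge C^{-N}$.

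By Cauchy's estimates, all entries of the matrix $(\Lambda_i(S_j))$ are at most $N^{CN}$. One off-diagonal entry is negligible, so the inverse has norm at most $N^{CN}$. Therefore
$$
\max_i\sup_{\mathcal R}|Q_iS|\ge\delta N^{-CN}.
$$

Also, $|Q_iS|\le\delta N^{CN}$ on a fixed complex neighborhood of $\mathcal R$. Applying the two-constants theorem in each variable in turn gives
$$
\sup_{\mathcal R}|Q_iS|\le(\delta N^{CN})^{1-\theta}\big(\sup_{\mathcal Q}|Q_iS|\big)^\theta
$$
for a fixed $\theta>0$. With a larger $C$,
$$
\max_i\sup_{\mathcal Q}|Q_iS|\ge\delta N^{-CN}.\tag{17}
$$

*Step 3: stability.* Approximate the left side of (16) by its Taylor polynomial of degree $N^3$ at the center of $\mathcal Q$. Since $\mathcal Q$ is small, the error is $O(2^{-N^3})$ on a complex neighborhood of $\mathcal Q$. By the Nikolskii and Markov inequalities, the derivatives of this polynomial up to order $CN$ are bounded on $\mathcal Q$ by $N^{C'N}$ times its $L^2(\mathcal Q)$ norm. Hence
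$$
\sup_{\mathcal Q}|Q_i(p_{\beta,F}-p_{\beta',F'})|\le N^{CN}\big(\Delta+e^{-2N^2}\big).
$$
Apply $Q_i$ to (16), bound the remainder by Cauchy's estimates, and use (17). For all large $N$ and small $\delta$,
$$
\delta\le N^{CN}\big(\Delta+\delta^2+e^{-2N^2}\big).
$$
Take $N=\lceil\sqrt{\log(1/\delta)}\,\rceil$. For $0<\delta\le\delta_0$, with $\delta_0$ small, the last two terms can be absorbed into the left side. This leaves
$$
\delta\le\Delta\exp\big\{C\sqrt{\log(1/\delta)}\,\log\log(1/\delta)\big\}.\tag{18}
$$
For $\delta\ge\delta_0$, compactness and Proposition 3.1 bound $\Delta$ away from zero.

*Step 4: the estimator.* Compute $\hat p$ with degree $\lceil(\log n)^2\rceil$ in each variable. By Lemma A.1, the purchase probabilities are uniformly bounded and holomorphic near $X_0$. Their polynomial approximation error therefore decreases geometrically in the degree. The calculation leading to (5) gives $\|\hat p-p\|_{L^2(X_0)}=O_P(n^{-1/2}(\log n)^4)$, uniformly.

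From a countable dense subset of $B\times\mathcal F_M$, choose a structure whose purchase probability minimizes the $L^2(X_0)$ distance to $\hat p$ up to $1/n$. Its distance $\Delta$ from the true purchase probability is also $O_P(n^{-1/2}(\log n)^4)$. With probability tending to one, $\delta\le\delta_0$. On this event, either $\delta\le n^{-1/2}$, or $\log(1/\delta)\le\log n$ and (18) applies. In both cases the error in $\beta$ is $O_P(n^{-1/2}e^{C\sqrt{\log n}\,\log\log n})$, uniformly over $B\times\mathcal F_M$. This proves the upper bound in part 2. ∎
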